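# How Well Do Our Data Fit Together? Nearly Optimal Private Assessment for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties hold labeled datasets of size $n$. They want to know $\mathrm{opt}$, the number of mistakes that the best classifier in a class $\mathcal H$ makes on the union. There is no trusted curator, and each party requires pure $\varepsilon$-differential privacy from the other. Haghifam, Patel, Blum, Fanti and Ziani asked how finely $\mathrm{opt}$ can be tested for a given $\mathcal H$, and studied $\mathrm{opt}=0$ versus $\mathrm{opt}\ge t$ for thresholds and halfspaces.

We answer their question, up to polylogarithmic factors, for every class on a finite domain and every tolerance $s\le n/2$. The smallest $t$ for which $\mathrm{opt}\le s$ can be distinguished from $\mathrm{opt}\ge s+t$ is determined by a new parameter, the *offset discrepancy* of $\mathcal H$. The upper bound holds for all $\varepsilon\le1$. The matching lower bound allows unlimited interaction and holds once $\varepsilon$ is inverse polylogarithmic. In that range, estimating the single number $\mathrm{opt}$ without a curator is as hard as publishing the loss of every hypothesis with one. For halfspaces in fixed dimension $d$, the optimal error is $\tilde\Theta((\varepsilon n)^{1/2-1/(2d)}/\varepsilon)$. Tolerant testing is not governed by any monotone complexity measure: adding one hypothesis to a class can make it polynomially easier.

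## 1 Introduction

Before two hospitals sign a data-sharing agreement, they would like evidence that one model can serve both sets of patients. That evidence depends on the records they cannot yet share. Haghifam, Patel, Blum, Fanti and Ziani [HPBFZ26] formalized this difficulty as a two-party private test of whether the pooled data are realizable. They obtained resolutions independent of $n$ for thresholds and halfspaces, using the order and the convex geometry of those classes. Their one method that extends to general classes, based on [BLR13], has resolution growing as $n^{2/3}$. This leaves open which property of a class sets the price of having no curator.

### 1.1 How Much Disagreement Is Acceptable?

Real labels are noisy, and a test of exact realizability may reject a partner because of a few mislabeled records. The parties will usually accept some number $s$ of mistakes, or will want an estimate of $\mathrm{opt}$ itself. We study all of these tasks together. It turns out that exact realizability costs only polylogarithmic factors for every class. Polynomial differences between classes appear when $s$ is large.

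### 1.2 Problem Formalization

Let $|\mathcal X|=m$, let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have size $N\ge1$, and put $\mathcal Z=\mathcal X\times\{\pm1\}$. The loss vector of $h$ is $a_h(x,y)=\mathbf 1\{h(x)\ne y\}$. A *weighted sample* is a vector $\mu\in\mathbb R_{\ge0}^{\mathcal Z}$, with total weight $|\mu|$. Write
$$\mathrm{opt}(\mu)=\min_h\langle a_h,\mu\rangle,\qquad \Delta_h(\mu)=\langle a_h,\mu\rangle-\mathrm{opt}(\mu).$$
Alice and Bob hold multisets $S_A,S_B$ of $n$ records each, which we identify with their count vectors. Either party may hold both labels.

**Definition 1.1 (Tolerant private tester).** An $\varepsilon$-private two-party protocol has *resolution $t$ at tolerance $s$* if, with probability at least $0.9$, it outputs $\mathsf{Match}$ when $\mathrm{opt}(S_A+S_B)\le s$ and $\mathsf{Far}$ when $\mathrm{opt}(S_A+S_B)\ge s+t$. For an integer $s\ge0$, let $t^*(n,s,\varepsilon)$ be the least positive integer $t$ for which such a protocol exists.

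The case $s=0$ is the problem of [HPBFZ26].

> **Which property of $\mathcal H$ determines $t^*(n,s,\varepsilon)$?**

### 1.3 Our Results

A *feature map* is a matrix $R$ whose columns $R_z$, $z\in\mathcal Z$, have Euclidean norm at most one. Put $\|g\|_\mu^2=\sum_z\mu_zg_z^2$ and
$$\|a\|_{R,\mu}^2=\min\big\{\|\ell\|^2+\|g\|_\mu^2:\ a=R^\top\ell+g\big\}.$$

**Definition 1.2 (Offset discrepancy).**
$$\rho(\mu)=\min_R\max_{h\in\mathcal H}\big(\|a_h\|_{R,\mu}-\Delta_h(\mu)\big),\qquad \kappa(k,r)=\sup\{\rho(\mu):|\mu|\le k,\ \mathrm{opt}(\mu)\le r\}.$$

The norm term is a weighted version of the factorization norm $\gamma_2$, which approximates hereditary discrepancy. The offset $\Delta_h$ discounts hypotheses that are far from optimal. Thus $\kappa$ is large when a high-discrepancy family of hypotheses can nearly tie for the minimum.

Throughout, $L=\ln(8nmN)$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$. A class of VC dimension $v$ has $\ln N\le v\ln(m+1)$. Define
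$$T(n,s,\varepsilon)=\frac{1+\kappa(\varepsilon n,\varepsilon s)}{\varepsilon}.$$

**Theorem 1.3 (Summary of Theorems 3.1 and 4.4).** There is a universal $C$ such that, for every class $\mathcal H$:

1. $t^*(n,s,\varepsilon)\le CL^3\,T(n,s,\varepsilon)$ for all $s\geq 0$ and $\varepsilon\le1$.
2. $t^*(n,s,\varepsilon)\ge L^{-C}\,T(n,s,\varepsilon)$ for all $s\le n/2$ and $1/n\le\varepsilon\le L^{-C}$.

The theorem has several consequences.

- **Exact compatibility is cheap for every class.** At $s=0$, one simultaneous exchange gives resolution $O(\log(2N)\log(2m)/\varepsilon)$ for all $n$ (Corollary 4.5).
- **One number costs as much as the whole loss table.** The optimal error for estimating $\mathrm{opt}$ is $\tilde\Theta(\mathrm{hd}(\varepsilon n)/\varepsilon)$, where $\mathrm{hd}(k)$ is the largest discrepancy of $\mathcal H$ on at most $k$ points (Corollary 5.3). The same quantity governs a curator who publishes all $N$ losses [MN12, NTZ13, NTU26]. A curator who publishes only $\mathrm{opt}$ has error $O(1/\varepsilon)$.
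- **Halfspaces have polynomial rates.** In the plane the resolution is $\tilde\Theta((1+\varepsilon s)^{1/4}/\varepsilon)$, with no polynomial dependence on $n$ (Corollary 5.4).
- **A larger class can be easier.** Adding one hypothesis can reduce the resolution from order $s^{1/2}$ to order $s^{1/4}$ (Proposition 5.5). So no measure that grows with the class, such as VC dimension, discrepancy or query-release error, can replace $\kappa$.

| Class | Task | Optimal value, up to powers of $L$ |
|---|---|---|
| Any | Test at tolerance $s$ | $(1+\kappa(\varepsilon n,\varepsilon s))/\varepsilon$ |
| Any | Estimate $\mathrm{opt}$ | $\mathrm{hd}(\varepsilon n)/\varepsilon$ |
| Halfspaces, fixed $d\ge2$ | Estimate $\mathrm{opt}$ | $(\varepsilon n)^{1/2-1/(2d)}/\varepsilon$ |
| Halfspaces, $d\in\{2,3\}$ | Test at tolerance $s$ | $(1+\varepsilon s)^{1/2-1/(2d)}/\varepsilon$ |

*Table 1. Lower bounds hold in the range of Theorem 1.3(2). The halfspace rows refer to the worst domain.*

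**Scope.** We do not prove the lower bound at constant $\varepsilon$. There our tester is optimal up to a polylogarithmic factor in the privacy parameter (Remark 4.6). The exponents in the lower bound are large: the proof needs $\varepsilon=O(L^{-80})$ and loses a factor $O(L^{70})$. The theorem does not resolve differences such as $\log\log m$ versus $\log m$, which [HPBFZ26] study. We make no claim about running time.

### 1.4 Technical Overview

#### 1.4.1 Lower Bound: Hiding a Better Hypothesis

The dual of Definition 1.2 gives a random hypothesis $h$ and a direction in weight space that changes the loss of $h$ substantially. No fixed direction correlates well with these random directions.

Alice perturbs her share of a fixed sample by a Gaussian vector, and Bob applies nearly the opposite perturbation. In the $\mathsf{Far}$ case the perturbations cancel up to small noise. In the $\mathsf{Match}$ case Bob also moves in the hidden direction, so $h$ drops below the old optimum.

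The rectangle property reduces detecting a shift of one input to detecting a common shift of both. A common shift is masked by the Gaussian perturbation, and privacy bounds the total Fisher information available for finding it. Most of the work lies in making the perturbations fit inside nonnegative integer datasets while barely changing the other losses.

#### 1.4.2 Algorithm: Narrowing the Competition

Neither party knows which hypotheses are nearly optimal on the pooled data. Each therefore maintains a public convex set containing its histogram. In each round it privately selects a model from that set and releases loss estimates through the feature map that is optimal for the model. These estimates shrink the set. The additive uncertainty halves until it reaches the level set by $\kappa$.

### 1.5 Related Work

**Two-party privacy.** The model comes from [BNO08, MMPRTV10]. McGregor et al. connected privacy to information cost and proved that inner products require error $\tilde\Omega(\sqrt n)$; see also [HMST22]. The lower bounds of [HPBFZ26] combine that connection with encoders of small diameter, designed for each class. We keep the encoder viewpoint and derive the encoders from convex duality.

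**Private query release.** Discrepancy characterizations were developed in [MN12, NTZ13, Nik15] and extended to worst-case error on small datasets in [NTU26]. Relative-error release is studied in [GGK+25], and the pure-DP square-root rate in [Fit26, Zou26]. Section 4.1 belongs to this line and serves only as a tool. It uses the multiplicative-weights potential of [HR10] and a likelihood envelope in the spirit of [Fit26]. Lower bounds for query release do not apply to our problem, whose output is one bit.

**Communication and localization.** Lemma 3.2 adapts the Hellinger argument for gap-$\ell_\infty$ from [BJKS04], which was developed for metrics and norms in [AJP10, AKR15]. Definition 1.2 is modeled on offset Rademacher complexity [LRS15]. Our rounding follows the bit-by-bit method of [LSV86].

## 2 Preliminaries

### 2.1 Notation and Two-Party DP

The letter $C$ denotes universal constants that may change between occurrences. Published results used in the proofs are stated in Appendix A.

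Two datasets are neighbors if one arises from the other by replacing a record. A protocol is $\varepsilon$-private if, on all inputs, such a change to one party's dataset alters the probability of each event in the other party's view by a factor at most $e^\varepsilon$. The *transcript* consists of the public coins, the messages and the output. Its law has the *rectangle property*: its density at $\tau$ factors as $\alpha_\tau(S_A)\beta_\tau(S_B)$.

### 2.2 Properties of Offset Discrepancy

On the support of $\mu$, let $W=\mathrm{diag}(1/\mu_z)$ and $\mathcal K=\{K\succeq0:K_{zz}\le1\text{ for all }z\}$. Least squares gives
$$\|a\|_{R,\mu}^2=a^\top(K+W)^{-1}a,\qquad K=R^\top R,$$
with all vectors and matrices restricted to the support. Since $\mathcal K$ is compact, our minima over $R$ are attained.

**Lemma 2.1.** Let $c\ge1$.

- (a) If $\mu\le c^2\mu'$, then $\|a\|_{R,\mu}\le c\|a\|_{R,\mu'}$.
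- (b) $\kappa$ is nondecreasing in both arguments, and $\kappa(c^2k,c^2r)\le c\,\kappa(k,r)$.
- (c) $\kappa(k,r)\le\sqrt r+1/4$.
- (d) If $a_h=R^\top\ell+g$, then $\|g\|_\infty\le1+\|\ell\|$.

*Proof.* Parts (a) and (d) are immediate. For (b), a map that is optimal for $\mu$ satisfies $\|a_h\|_{R,c^2\mu}\le c\rho(\mu)+c\Delta_h(\mu)\le c\rho(\mu)+\Delta_h(c^2\mu)$. For (c), take $R=0$ and use $\sqrt{r+\Delta}\le\sqrt r+\Delta+1/4$. ∎

**Lemma 2.2 (Duality).** Suppose vectors $(\bar a_h)_{h\in\mathcal H}$ satisfy $\min_R\max_h\|\bar a_h\|_{R,\mu}=1$. Then there are $K\in\mathcal K$ and a distribution $p$ on $\mathcal H$ such that, with $Q=K+W$ and $v_h=Q^{-1}\bar a_h$:

- $\bar a_h^\top Q^{-1}\bar a_h\le1$ for every $h$;
- $\langle\bar a_h,v_h\rangle=v_h^\top Qv_h=1$ on the support of $p$;
- $\mathbb E_{h\sim p}\,v_h^\top K'v_h\le1$ for every $K'\in\mathcal K$.

*Proof.* The function $\mathbb E_{h\sim p}\,\bar a_h^\top(K+W)^{-1}\bar a_h$ is continuous, convex in $K$ and linear in $p$. It therefore has a saddle point, of value one, which gives the first two claims. Its derivative in the direction $K'-K$ is $-\mathbb E\,v_h^\top(K'-K)v_h$ and must be nonnegative. Hence $\mathbb E\,v_h^\top K'v_h\le\mathbb E\,v_h^\top Kv_h\le1$. ∎

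## 3 Lower Bound for General Classes

**Theorem 3.1.** There is a universal $C$ such that $t^*(n,s,\varepsilon)\ge L^{-C}T(n,s,\varepsilon)$ for every $\mathcal H$, whenever $s\le n/2$ and $1/n\le\varepsilon\le L^{-C}$.

### 3.1 Private Protocols Cannot Find Hidden Shifts

An *encoder* is a measurable map from $\mathbb R^q$ to datasets of size $n$. Its *diameter* is the largest replacement distance between two datasets in its range.

**Lemma 3.2.** Run an $\varepsilon$-private protocol on $(E_A(x),E_B(y))$, where the two encoder diameters sum to at most $\Lambda/\varepsilon$. Let $w,G,G'$ be independent standard Gaussians in $\mathbb R^q$. Let $u$ be an independent, finitely supported random vector with $\|u\|\le1$ and $\mathbb E\,uu^\top\preceq I/D$. For $\eta>0$ and $\iota\in\{0,1\}$, set
$$x=w+\eta G,\qquad y=w+\eta G'+\iota u.$$
Then the probabilities of $\mathsf{Match}$ for $\iota=0$ and $\iota=1$ differ by at most $3\eta^{-1}\sqrt{\Lambda/D}$.

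*Proof.* Let $\pi(x,y)$ be the transcript density on inputs $(x+\eta G,y+\eta G')$, averaged over $G,G'$. It still factors as $\alpha_\tau(x)\beta_\tau(y)$. Put $\psi(x,y)=\sqrt{\pi(x,y)}$, a unit vector in $L^2$, and $\Psi(x)=\psi(x,x)$. By the AM–GM inequality,
$$\langle\psi(x,x),\psi(x,y)\rangle+\langle\psi(y,x),\psi(y,y)\rangle=\int(\alpha(x)+\alpha(y))\sqrt{\beta(x)\beta(y)}\ \ge\ 2\langle\Psi(x),\Psi(y)\rangle.$$
Consequently
$$\mathrm{TV}\big(\pi(x,x),\pi(x,y)\big)\le\|\psi(x,x)-\psi(x,y)\|\le\sqrt2\,\|\Psi(x)-\Psi(y)\|.\tag{1}$$

Next fix $x$, and condition on the transcript $\tau$ under $\pi(x,x)$. By group privacy, the posterior of $(G,G')$ has density at most $e^\Lambda$ relative to the standard Gaussian. Let $(\bar G,\bar G')$ be its mean, of norm $\zeta$. Jensen's inequality, applied to the exponential of the inner product with this mean, gives $e^{\zeta^2}\le e^{\Lambda+\zeta^2/2}$. So $\zeta^2\le2\Lambda$.

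Differentiating the Gaussian convolution gives $\nabla_x\ln\pi(x,x)(\tau)=(\bar G+\bar G')/\eta$, which has squared norm at most $4\Lambda/\eta^2$. Thus, for every fixed $x$,
$$\mathbb E_u\|\partial_u\Psi(x)\|^2=\tfrac14\,\mathbb E_{u,\tau}\langle u,\nabla_x\ln\pi(x,x)(\tau)\rangle^2\le\frac{\Lambda}{\eta^2D}.$$

For $0\le\sigma\le1$, the likelihood ratio of $w+\sigma u$ to $w$ has second moment $e^{\sigma^2\|u\|^2}\le e$. A change of measure and Cauchy–Schwarz give
$$\mathbb E\|\Psi(w+u)-\Psi(w)\|\le\int_0^1\mathbb E\|\partial_u\Psi(w+\sigma u)\|\,d\sigma\le\frac{\sqrt{e\Lambda/D}}{\eta}.$$
Combine this with (1), and note that $\sqrt{2e}<3$. ∎

### 3.2 From Offset Discrepancy to Hidden Shifts

The next lemma produces a matrix $B$ that turns Gaussian vectors into perturbations of $\mu$. Its rows are denoted $B_z$.

**Lemma 3.3.** Let $|\mu|\le n$, and let $\bar a_h=a_h/\omega_h$ with all $\omega_h\ge8$. Suppose $\min_R\max_h\|\bar a_h\|_{R,\mu}=1$. Fix $x_0\in\mathcal X$, and put $P=CL^5$ for a large enough universal $C$. Then there are a matrix $B\in\mathbb R^{\mathcal Z\times q}$, a number $D>0$, and a finitely supported random pair $(h,u)\in\mathcal H\times\mathbb R^q$ such that:

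1. $\|B^\top\bar a_{h'}\|\le2$ for every $h'\in\mathcal H$;
2. $\|B_z\|\le P\mu_z$ for every $z$, and $\sum_z\|B_z\|\le PD$;
3. $\|u\|\le1$ and $\mathbb E\,uu^\top\preceq I/D$;
4. $\langle\bar a_h,Bu\rangle\ge1/P$ always, and $h(x_0)$ is constant.

*Proof.* Work on the support of $\mu$, and set the other rows of $B$ to zero. Take $K,Q,p,v_h$ from Lemma 2.2.

**Step 1: truncation.** Obtain $v'_h$ from $v_h$ by zeroing the entries with $|v_h(z)|>\mu_z$. Then $\|v_h-v'_h\|_1\le v_h^\top Wv_h\le1$. Since $\|\bar a_h\|_\infty\le1/8$, we have $\langle\bar a_h,v'_h\rangle\ge7/8$ on the support of $p$. Since $x^\top K'x\le\|x\|_1^2$, we also have $\mathbb E\,v_h'^\top K'v'_h\le4$ for all $K'\in\mathcal K$.

**Step 2: one scale of coordinates.** Let $V_z=\mathbb E\,v'_h(z)^2$, so $V_z\le\mu_z^2$ and $\sum_zV_z/\mu_z\le1$. Consider the powers of two from $1$ up to the first that is at least $n$. Assign $z$ to the largest such $M$ with $MV_z\le\mu_z^2$.

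Each resulting class $Y$ has $\mu(Y)\le2M$. For the last class this follows from $|\mu|\le n$. For the others it follows from $\mu_z<2MV_z/\mu_z$.

There are at most $2L$ classes. We can therefore fix $Y$ and $M$ so that $f_h=v'_h\mathbf 1_Y$ satisfies $\mathbb E\langle\bar a_h,f_h\rangle\ge1/(3L)$. We retain $f_h^\top Wf_h\le1$. We also retain $\mathbb E\,f_h^\top K'f_h\le4$, because zeroing the rows and columns outside $Y$ preserves $\mathcal K$.

**Step 3: sampling hypotheses.** Draw $h_1,\dots,h_M$ independently from $p$, and let $F$ have columns $f_{h_j}$. We claim that, with positive probability,
$$\|F_z\|^2\le10L\mu_z^2\ \ \forall z,\qquad \mathrm{tr}(F^\top K'F)\le60LM\ \ \forall K'\in\mathcal K,\qquad \sum_j\langle\bar a_{h_j},f_{h_j}\rangle\ge\frac M{6L}.\tag{2}$$

For the first condition, apply Lemma A.1 to the scalars $f_{h_j}(z)^2/\mu_z^2$.

For the second, let $H=M\,\mathbb E f_hf_h^\top+\mathrm{diag}(\mu)$ on the coordinates $Y$. The matrices $H^{-1/2}f_{h_j}f_{h_j}^\top H^{-1/2}$ have norm at most $f_{h_j}^\top Wf_{h_j}\le1$, and their means sum to at most $I$. Lemma A.1 gives $FF^\top\preceq10LH$, while $\mathrm{tr}(K'H)\le4M+2M$. The first two conditions together fail with probability at most $4me^{-10L}$.

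For the third, $\mathbb E\langle\bar a_h,f_h\rangle^2\le\mathbb E f_h^\top Qf_h\le5$. By the Paley–Zygmund inequality, it holds with probability at least $1/(180L^2)>4me^{-10L}$. Fix a sample satisfying (2).

**Step 4: one scale of singular values.** By (2), $\mathrm{tr}(F^\top QF)\le CLM$. For a spectral projection $\Pi$ of $F^\top QF$, define its contribution as
$$\frac1M\sum_j\langle\bar a_{h_j},F\Pi e_j\rangle.$$
The identity contributes at least $1/(6L)$. By Cauchy–Schwarz in the $Q$-norm, the eigenvalues up to $(12L)^{-2}$ contribute at most $1/(12L)$. The remaining eigenvalues lie in $O(L)$ bands $(\sigma^2,4\sigma^2]$ with $\sigma\ge1/(12L)$. Some band therefore contributes at least $\delta=1/(CL^2)$.

Write its projection as $UU^\top$, where $U$ has $q$ orthonormal columns. Set
$$B=FU/\sigma,\qquad u_j=\sigma U^\top e_j,\qquad D=M/\sigma^2.$$
The trace bound gives $q\le CLD$. Property 1 follows from $\|Q^{1/2}B\|_{\mathrm{op}}\le2$. Also $\|B_z\|\le\|F_z\|/\sigma\le CL^{3/2}\mu_z$.

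To finish property 2, let $K'\in\mathcal K$ be the Gram matrix of the normalized rows of $B$, leaving zero rows as zero. The $q\times q$ matrix $\sum_{z:B_z\neq0}B_zB_z^\top/\|B_z\|$ has trace $\sum_z\|B_z\|$. Its squared Frobenius norm is $\mathrm{tr}(B^\top K'B)\le60LD$. Hence $\sum_z\|B_z\|\le\sqrt{60qLD}\le CLD$.

**Step 5: conditioning.** For uniform $j$, we have $\mathbb E\,u_ju_j^\top=I/D$ and $\mathbb E\|u_j\|^2=q/D\le CL$. The variable $X=\langle\bar a_{h_j},Bu_j\rangle$ satisfies $\mathbb EX\ge\delta$ and $|X|\le2\|u_j\|$.

Choose $A=CL/\delta\ge16/\delta$ large enough that $\mathbb E[|X|\mathbf 1\{\|u_j\|>A\}]\le2\mathbb E\|u_j\|^2/A\le\delta/4$. The event $\{X\ge\delta/2,\ \|u_j\|\le A\}$ then contributes at least $\delta/4$ to $\mathbb EX$, so it has probability at least $\delta/(8A)$.

Condition on this event and on the more likely value of $h_j(x_0)$. Put $(h,u)=(h_j,u_j/A)$. Then
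$$\mathbb E\,uu^\top\preceq\frac{16A}{\delta A^2}\cdot\frac ID\preceq\frac ID,\qquad \langle\bar a_h,Bu\rangle\ge\frac{\delta}{2A}\ge\frac1P.\qquad∎$$

### 3.3 From Weights to Datasets

**Lemma 3.4.** For every feature map $R$ and weighted sample $\xi$, there is an integer vector $[\xi]\ge0$ with total weight at most $|\xi|$ such that
$$|\langle a_h,[\xi]-\xi\rangle|\le CL\,(1+\|a_h\|_{R,\xi})\quad\text{for all }h.$$

*Proof.* Fix optimal decompositions $a_h=R^\top\ell_h+g_h$, and put $w_h=1+\|a_h\|_{R,\xi}$. Then $\|\ell_h\|$, $\|g_h\|_\xi$ and $\|g_h\|_\infty$ are at most $w_h$. Round $\xi$ down to $\xi^{j}\in2^{-j}\mathbb Z^{\mathcal Z}$ with $2^j\ge2m$. This changes each loss by at most one.

Given $\xi^i$ with $i\ge1$, let $O$ be the set of coordinates where $2^i\xi^i$ is odd. Apply Lemma A.2 to the vectors $(R_z,e_z)/\sqrt2$, $z\in O$. A union bound over $3N$ directions gives signs $\chi$ on $O$ such that, for all $h$,
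$$|\langle\ell_h,R\chi\rangle|\le C\sqrt L\,w_h,\quad |\langle g_h,\chi\rangle|\le C\sqrt L\,\|g_h\mathbf 1_O\|,\quad |\langle g_h^2,\chi\rangle|\le C\sqrt L\,w_h\|g_h\mathbf 1_O\|.$$
Negate $\chi$ if necessary so that its sum is nonpositive. Set $\xi^{i-1}=\xi^i+2^{-i}\chi$, which is nonnegative and lies in $2^{-(i-1)}\mathbb Z^{\mathcal Z}$.

Write $y_i=\|g_h\|_{\xi^i}$. Since $\|g_h\mathbf 1_O\|\le2^{i/2}y_i$, the third inequality gives $y_{i-1}\le y_i+C\sqrt L\,2^{-i/2}w_h$. So $y_i\le C\sqrt L\,w_h$ throughout. By the first two inequalities, step $i$ changes the loss of $h$ by at most $CL2^{-i/2}w_h$. Sum over $i$ and take $[\xi]=\xi^0$. ∎

Choosing the first valid integer vector in a fixed order makes $\xi\mapsto[\xi]$ measurable.

### 3.4 Proof of Theorem 3.1

**Step 1: the bound $t^*\ge1/(2\varepsilon)$.** Fill both datasets with one record that some hypothesis classifies correctly, and flip $j\le n$ of Bob's labels. Then $\mathrm{opt}=j$. If $t^*\le n/2$, group privacy between $j=s$ and $j=s+t^*$ gives $e^{\varepsilon t^*}\ge9$. Otherwise $t^*>n/2\ge1/(2\varepsilon)$.

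**Step 2: rescaling.** Take $P$ from Lemma 3.3, enlarging its constant as needed, and set
$$\eta=\frac1{8P^2},\qquad\theta=\frac1{10^4P^6},\qquad c=\frac{4P}\theta.$$
The hypothesis on $\varepsilon$ lets us assume $\sqrt\varepsilon\le\theta/(8P^2)$.

Let $|\mu_0|\le\varepsilon n$ and $\mathrm{opt}(\mu_0)\le\varepsilon s$. By Step 1, it suffices to show $t^*\ge\rho(\mu_0)/(c^2\varepsilon)$ whenever $\rho(\mu_0)\ge8c$. Define
$$\mu=\mu_0/c^2,\qquad\rho_1=\min_R\max_h\big(\|a_h\|_{R,\mu}-c\Delta_h(\mu)\big),\qquad\omega_h=\rho_1+c\Delta_h(\mu),$$
and fix a minimizing $R$. Lemma 2.1(a) gives $\|a_h\|_{R,\mu_0}\le c\rho_1+\Delta_h(\mu_0)$, so $\rho_1\ge\rho(\mu_0)/c\ge8$. By the definition of $\rho_1$, the vectors $\bar a_h=a_h/\omega_h$ satisfy the hypothesis of Lemma 3.3. Take $B,D,(h,u)$ from that lemma.

**Step 3: the encoders.** Let $\nu_z=P\|B_z\|$, so $2\theta\nu\le\mu$ and $|\nu|\le P^2D$. Let $\phi(x)$ be $Bx$ with coordinate $z$ clipped to $[-\nu_z,\nu_z]$. Alice and Bob form
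$$S_A=\Big[\frac{\mu-2\theta\nu}\varepsilon\Big]+\Big[\frac{\theta(\nu+\phi(x))}\varepsilon\Big],\qquad S_B=\Big[\frac{\theta(\nu-\phi(y))}\varepsilon\Big].$$
All three vectors being rounded lie between $0$ and $\mu/\varepsilon$. By Lemmas 3.4 and 2.1(a), every $h'\in\mathcal H$ satisfies
$$\big|\varepsilon\langle a_{h'},S_A+S_B\rangle-\langle a_{h'},\mu+\theta\phi(x)-\theta\phi(y)\rangle\big|\le CL\sqrt\varepsilon\,\omega_{h'}\le\frac{\omega_{h'}}{2c}.$$

**Step 4: the gap.** Draw $x,y$ as in Lemma 3.2. By Gaussian tails and property 1, with probability at least $0.99$ nothing is clipped and $|\langle\bar a_{h'},B(G-G')\rangle|\le P$ for every $h'$. On this event,
$$\phi(x)-\phi(y)=\eta B(G-G')-\iota Bu.$$
The first term changes the scaled loss of $h'$ by at most $\theta\eta P\omega_{h'}=\omega_{h'}/(2c)$.

If $\iota=0$, every $h'$ therefore has
$$\varepsilon\langle a_{h'},S_A+S_B\rangle\ge\mathrm{opt}(\mu)+\Delta_{h'}(\mu)-\omega_{h'}/c=\mathrm{opt}(\mu)-\rho_1/c.$$
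If $\iota=1$, the shift lowers the scaled loss of $h$ by at least $\theta\omega_h/P=4\omega_h/c$. Hence
$$\varepsilon\langle a_h,S_A+S_B\rangle\le\mathrm{opt}(\mu)+\Delta_h(\mu)-3\omega_h/c\le\mathrm{opt}(\mu)-3\rho_1/c.$$

**Step 5: padding.** Let $s_1=\lfloor(\mathrm{opt}(\mu)-3\rho_1/c)/\varepsilon\rfloor$. Then $s_1\le s$, and the last display shows $s_1\ge0$. Give Alice $s-s_1$ copies of $(x_0,+1)$, and give Bob as many copies of $(x_0,-1)$. Every loss increases by $s-s_1$.

Each party now has at most $2n/c^2+n/2\le n$ records. Fill the remaining places with $(x_0,h(x_0))$, which is a fixed record by property 4. This leaves the loss of $h$ unchanged and lowers no other loss. With probability at least $0.99$, we thus have $\mathrm{opt}\le s$ when $\iota=1$, and $\mathrm{opt}\ge s+2\rho_1/(c\varepsilon)$ when $\iota=0$.

A tester with resolution at most $2\rho_1/(c\varepsilon)$ would distinguish the two cases with advantage at least $0.78$. However, each encoder has diameter at most $2\theta|\nu|/\varepsilon$. Lemma 3.2 applies with $\Lambda=4\theta P^2D$ and bounds the advantage by $48P^3\sqrt\theta=0.48$. Hence $t^*>2\rho_1/(c\varepsilon)\ge\rho(\mu_0)/(c^2\varepsilon)$. ∎

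## 4 Algorithm for General Classes

### 4.1 Tools for a Single Party

In this subsection, inputs are vectors $S\in\mathbb R^{\mathcal Z}$, and neighbors are at $\ell_1$ distance at most two. We first show that the exponential mechanism [MT07] finds approximate local optima at a cost independent of the size of the space.

**Lemma 4.1.** Let $\phi_1,\dots,\phi_M$ be public maps from a nonempty set $\mathcal C$ to itself. Let the score $U(S,\lambda)$ be bounded in $\lambda$ and have sensitivity $\Gamma$ in $S$. There is an $\varepsilon$-DP mechanism that outputs $\lambda\in\mathcal C$ such that, with probability at least $1-\beta$,
$$\max_i\,U(S,\phi_i\lambda)-U(S,\lambda)\le\frac{2\Gamma}\varepsilon\ln\frac{2M}\beta.$$

*Proof.* Fix a starting point in $\mathcal C$. For a finite word $w$ over $[M]$, let $\lambda_w$ be the point reached by applying its maps in order. Sample $w$ with probability
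$$p(w)\propto(2M)^{-|w|}\exp\big(\varepsilon U(S,\lambda_w)/2\Gamma\big).$$
The weights are summable, and the usual analysis of the exponential mechanism gives $\varepsilon$-DP. Moreover,
$$\sum_i\mathbb E\exp\Big(\frac\varepsilon{2\Gamma}\big(U(S,\lambda_{wi})-U(S,\lambda_w)\big)\Big)=2M\sum_{w,i}p(wi)\le2M.$$
Apply Markov's inequality. ∎

**Lemma 4.2.** For every feature map $R$ there is a random vector $\xi$ such that $RS+\xi$ is $\varepsilon$-DP. For each fixed $\ell$, with probability at least $1-\beta$ it satisfies $|\langle\ell,\xi\rangle|\le C\|\ell\|\ln(4m/\beta)/\varepsilon$.

*Proof.* Let $\varphi$ be the density of $N(0,\sigma^2I)$, where $\sigma=8\sqrt{2\ln(4m)}/\varepsilon$. Give $\xi$ density proportional to
$$f(y)=\sup_{x\in\mathbb R^{\mathcal Z}}e^{-\varepsilon\|x\|_1/2}\varphi(y-Rx).$$
Translating by $Rx$ changes $\ln f$ by at most $\varepsilon\|x\|_1/2$, which proves privacy. Also $\int f\ge1$.

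Let $\|\ell\|=\varepsilon/4$, so that $\langle\ell,Rx\rangle\le\varepsilon\|x\|_1/4$. Completing the square and splitting according to $\|x\|_1$ gives
$$\int e^{\langle\ell,y\rangle}f(y)\,dy\le e^{\sigma^2\varepsilon^2/32}\sum_{j\ge1}e^{1-j}\int\sup_{\|x\|_1\le4j/\varepsilon}\varphi(y-Rx)\,dy.$$
The set $\{Rx:\|x\|_1\le4j/\varepsilon\}$ has Gaussian width at most $(4j/\varepsilon)\sqrt{2\ln(4m)}$. By Lemma A.3, the $j$th integral is at most $e^{j/2}$. So $f$ is integrable and $\mathbb Ee^{\pm\langle\ell,\xi\rangle}\le5(4m)^4$. Markov's inequality finishes the proof. ∎

Together these lemmas give a release whose feature map adapts to a privately chosen model of the data.

**Lemma 4.3.** Let $\mathcal C\subseteq[\lambda_-,\lambda_+]^{\mathcal Z}$ be public, nonempty, compact and convex, with $\lambda_+\ge4m\lambda_->0$. Let $(R_\lambda)_{\lambda\in\mathcal C}$ be public feature maps, and put
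$$b=\ln(\lambda_+/\lambda_-)\ln(8N/\beta)/\varepsilon.$$
There is an $\varepsilon$-DP mechanism that outputs $\lambda\in\mathcal C$ and numbers $\hat a_h$ with the following guarantee. If $S\in\mathcal C$, then with probability at least $1-\beta$,
$$|\hat a_h-\langle a_h,S\rangle|\le C_0\,b\,\big(1+\|a_h\|_{R_\lambda,\lambda/b}\big)\quad\text{for all }h,\tag{3}$$
where $C_0\ge1$ is universal. If $R_\lambda=0$, then $\hat a_h=\langle a_h,\lambda\rangle$.

*Proof.* For each $\lambda$ and $h$, take an optimal decomposition $a_h=R_\lambda^\top\ell+g$ for the norm in (3). Put $w=1+\|a_h\|_{R_\lambda,\lambda/b}$ and $f=g/w$. Then $\|f\|_\infty\le1$ and $\|f\|_\lambda^2\le b$.

Use the score $U(S,\lambda)=\sum_z\big(S_z\ln(\lambda_z/\lambda_-)-\lambda_z\big)$, whose sensitivity is at most $2\ln(\lambda_+/\lambda_-)$. Up to a function of $S$, it equals $-\mathrm{KL}(S\|\lambda)$, where $\mathrm{KL}(x\|y)=\sum_z(x_z\ln(x_z/y_z)-x_z+y_z)$. Define $2N$ maps by
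$$\phi_{h,\pm}(\lambda)=\arg\min_{x\in\mathcal C}\mathrm{KL}(x\,\|\,\lambda e^{\pm f}).$$
For $S\in\mathcal C$, the Pythagorean inequality for Bregman projections shows that projecting does not lower the score. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$U(S,\phi_{h,\pm}\lambda)-U(S,\lambda)\ge\pm\langle f,S\rangle-\langle e^{\pm f}-1,\lambda\rangle\ge\pm\langle f,S-\lambda\rangle-b.$$
Lemma 4.1, with parameters $(\varepsilon/2,\beta/2)$, bounds the left side by $8b$. So its output satisfies $|\langle g,S-\lambda\rangle|\le9bw$ for every $h$.

Now release $R_\lambda S+\xi$ by Lemma 4.2 with privacy $\varepsilon/2$, and set $\hat a_h=\langle\ell,R_\lambda S+\xi\rangle+\langle g,\lambda\rangle$. With probability $1-\beta/2$, we have $|\langle\ell,\xi\rangle|\le Cbw$ for all $h$. ∎

### 4.2 Main Algorithm

Let $J=\lceil\log_2(n+1)\rceil$ and $c=20C_0$. We use Lemma 4.3 with privacy $\varepsilon/J$, failure probability $1/(20J)$, $\lambda_-=1/(4m)$ and $\lambda_+=n+1$. Its parameter then satisfies $1/\varepsilon\le b\le CL^3/\varepsilon$.

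**Algorithm 1 (Private estimation of the joint loss).**

1. Each party adds $1/(4m)$ to every count, obtaining $\bar S_A$ and $\bar S_B$. Initialize $\mathcal C_A=\mathcal C_B=\{\lambda\ge1/(4m):|\lambda|=n+1/2\}$.
2. Repeat $J$ times:
   - Fix public points $\lambda_A\in\mathcal C_A$ and $\lambda_B\in\mathcal C_B$.
   - Alice runs Lemma 4.3 on $\bar S_A$ and $\mathcal C_A$ and publishes the output. She takes $R_\lambda$ to be optimal for $\rho\big((\lambda+\lambda_B)/(c^2b)\big)$. Bob does the same with the roles exchanged.
   - Each set is replaced by its subset of vectors $S$ that satisfy (3) for its owner's release. If this subset is empty, the set is left unchanged.
3. Output $\mathrm{opt}(\lambda_A+\lambda_B)$ for public points $\lambda_A\in\mathcal C_A$ and $\lambda_B\in\mathcal C_B$.

**Theorem 4.4.** Let $\varepsilon\le1$ and $E(x)=b\,(1+\kappa(n/b,x/b))$. Algorithm 1 is $\varepsilon$-private. With probability at least $0.9$, it estimates $o=\mathrm{opt}(S_A+S_B)$ within $C_1E(o)$, for a universal $C_1$. Consequently,
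$$t^*(n,s,\varepsilon)\le CE(s)\le CL^3\,T(n,s,\varepsilon).$$

*Proof.* Privacy follows by composition, because Lemma 4.3 is private on all inputs. For accuracy, assume that all $2J$ releases satisfy (3). This has probability at least $0.9$, and it keeps $\bar S_A\in\mathcal C_A$ and $\bar S_B\in\mathcal C_B$.

**Step 1: the invariant.** The initial shift adds $1/2$ to every pooled loss. Write $\Delta_h=\Delta_h(S_A+S_B)$. Say that the sets have *width* $u\ge1$ if
$$|\langle a_h,x-\bar S_P\rangle|\le u+\Delta_h/4\quad\text{for all }h,\ P\in\{A,B\},\ x\in\mathcal C_P.$$
Initially they have width $n+1$. At width $u$, every $\mu\in\mathcal C_A+\mathcal C_B$ satisfies
$$|\mathrm{opt}(\mu)-o-\tfrac12|\le2u,\qquad\Delta_h(\mu)\le\tfrac32\Delta_h+4u.\tag{4}$$

**Step 2: one round.** Let Alice release $\lambda$, and put $\mu=\lambda+\lambda_B$ and $\mu'=\mu/(c^2b)$. By Lemma 2.1(a) and the choice of $R_\lambda$,
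$$b\|a_h\|_{R_\lambda,\lambda/b}\le bc\,\|a_h\|_{R_\lambda,\mu'}\le bc\,\rho(\mu')+\Delta_h(\mu)/c.$$
We have $|\mu'|\le n/b$. There are two cases.

- If $u\le o$, then $\mathrm{opt}(\mu)\le4o$, so $\rho(\mu')\le\kappa(n/b,o/b)$.
- If $u>o$, then $\mathrm{opt}(\mu)\le4u$. Lemma 2.1(c) gives $bc\,\rho(\mu')\le2\sqrt{ub}+bc/4\le u/c+2bc$.

In both cases $bc\,\rho(\mu')\le u/c+2cE(o)$. By (3) and (4), every $x$ in Alice's new set satisfies
$$|\langle a_h,x-\bar S_A\rangle|\le2C_0\Big(b+2cE(o)+\frac{5u}c+\frac{3\Delta_h}{2c}\Big)\le\frac u2+CE(o)+\frac{\Delta_h}4.$$
The same holds for Bob. After $J$ rounds the width is $O(E(o))$, and (4) gives the claimed accuracy.

**Step 3: testing.** Output $\mathsf{Match}$ exactly when the estimate is at most $s+C_1E(s)$. If $o\le s$, this is correct because $E$ is nondecreasing. Now let $o\ge s+t$. If $o\le4s$, then $E(o)\le2E(s)$ by Lemma 2.1(b). If $o>4s$, then $C_1E(o)\le o/4+Cb$ by Lemma 2.1(c). In both cases $o-C_1E(o)>s+C_1E(s)$ once $t\ge CE(s)$. ∎

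**Corollary 4.5 (Exact compatibility).** For every class, every $n$ and every $\varepsilon\le1$, there is a non-interactive $\varepsilon$-private tester at tolerance zero with resolution $O(\log(2N)\log(2m)/\varepsilon)$.

*Proof.* For a large constant $C_2$, let $b=\ln(3C_2m)\ln(160N)/\varepsilon$ and $t=\lceil C_2b\rceil$. Each party caps its counts at $t$. This preserves neighbors and both promises. It then adds $b/m$ to every count, which adds $b$ to each of its losses.

Each party applies Lemma 4.3 to the resulting vector $S'$, with $\mathcal C=[b/m,3C_2b]^{\mathcal Z}$, $R_\lambda=0$ and $\beta=1/20$. Then
$$|\langle a_h,\lambda-S'\rangle|\le C_0\big(b+\sqrt{b\langle a_h,\lambda\rangle}\big)\le\tfrac12\langle a_h,\lambda\rangle+Cb,$$
with $C$ independent of $C_2$. So $\mathrm{opt}(\lambda_A+\lambda_B)$ is at most $Cb$ in the $\mathsf{Match}$ case and at least $2t/3-Cb$ in the $\mathsf{Far}$ case. Compare it with $t/2$. ∎

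**Remark 4.6 (Constant $\varepsilon$).** Put $\varepsilon'=\varepsilon L^{-C'}$. Lemma 2.1(b) gives $T(n,s,\varepsilon')\ge L^{C'/2}T(n,s,\varepsilon)$. Take $C'$ to be a large universal constant, and suppose $\varepsilon\le1$, $s\le n/2$ and $\varepsilon'n\ge1$. By Theorem 1.3, our $\varepsilon$-private tester has resolution no larger than that of any $\varepsilon'$-private tester.

## 5 Evaluating Offset Discrepancy

### 5.1 Estimating the Joint Loss

Recall that $\gamma_2(A)$ is the least value of $\max_h\|\ell_h\|$ over factorizations $A_{hi}=\langle\ell_h,r_i\rangle$ with $\|r_i\|\le1$.

**Lemma 5.1.** Let $\mu\ne0$ and $k=\lceil|\mu|\rceil$, and draw $z_1,\dots,z_k$ independently from $\mu/|\mu|$. For any vectors $(\bar a_h)_{h\in\mathcal H}$, the matrix $\bar A=(\bar a_h(z_i))$ satisfies
$$\min_R\max_h\|\bar a_h\|_{R,\mu}\le7\big(\mathbb E\,\gamma_2(\bar A)^2\big)^{1/2}.$$

*Proof.* By monotonicity we may assume $|\mu|=k$. Scale the vectors so that the left side is one, and apply Lemma 2.2. Define $y_i\in L^2(p)$ by $y_i(h)=v_h(z_i)/\mu_{z_i}$. Then $\mathbb E\sum_i\|y_i\|^2\le1$, and $X=\sum_i\mathbb E_p[\bar a_h(z_i)y_i(h)]$ has mean one. Let
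$$Y=\max_{\chi\in\{\pm1\}^k}\Big\|\sum_i\chi_iy_i\Big\|=\sup_{\|f\|\le1}\sum_i|\langle f,y_i\rangle|.$$
For fixed $f$, the last sum has mean
$$\sum_z|\mathbb E_pf(h)v_h(z)|\le\max_{\chi}\big(\mathbb E_p\langle\chi,v_h\rangle^2\big)^{1/2}\le1,$$
because $\chi\chi^\top\in\mathcal K$ for every sign vector $\chi$. Lemma A.4(b) gives $\mathbb EY^2\le25$.

An optimal factorization of $\bar A$ and Lemma A.4(a) give
$$X\le\gamma_2(\bar A)\Big(\mathbb E_p\Big\|\sum_iy_i(h)r_i\Big\|^2\Big)^{1/2}\le\sqrt{\pi/2}\,\gamma_2(\bar A)\,Y.$$
Take expectations and apply Cauchy–Schwarz. ∎

Define
$$\mathrm{hd}(k)=\max_{Y\subseteq\mathcal X,\ |Y|\le k}\ \min_{\chi\in\{\pm1\}^Y}\ \max_h\Big|\sum_{x\in Y}\chi_xh(x)\Big|,$$
and let $\gamma(k)$ be the maximum of $\gamma_2\big((h(x))_{h\in\mathcal H,\,x\in Y}\big)$ over the same sets $Y$. By Lemma A.5, these agree within a factor $O(L)$.

**Lemma 5.2.** For $k>0$, we have $\gamma(\min\{k/2,r\})/C\le1+\kappa(k,r)\le C\gamma(\lceil k\rceil)$.

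*Proof.* We have $a_h(x,y)=(1-yh(x))/2$. The norm $\gamma_2$ is unchanged by repeating or negating columns, so Lemma 5.1 gives the upper bound.

For the lower bound, take $|Y|\le\min\{k/2,r\}$ and give weight one to both labels of every point of $Y$. All hypotheses tie at loss $|Y|$. On the support, any decomposition reads $a_h(z)=\langle(\ell,g),(R_z,e_z)\rangle$. Hence the loss matrix on the support has $\gamma_2$ at most $\sqrt2\,\rho(\mu)$. ∎

**Corollary 5.3.** For every class and $1/n\le\varepsilon\le L^{-C}$, the least error with which an $\varepsilon$-private protocol can estimate $\mathrm{opt}$, with probability $0.9$ on every input, is $\tilde\Theta(\mathrm{hd}(\varepsilon n)/\varepsilon)$.

*Proof.* Theorem 4.4 and Lemma 5.2 give the upper bound. An estimator with error $E$ gives a tester with resolution at most $2E+1$. Apply Theorem 3.1 at $s=\lfloor n/2\rfloor$, noting that $t^*\ge1/(2\varepsilon)\ge2$, and then Lemma 5.2. Since $\gamma$ is subadditive on the integers, constant factors in its argument do not matter. ∎

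### 5.2 Halfspaces

**Corollary 5.4.** Consider affine halfspaces in fixed dimension $d\ge2$, and put $\alpha=\frac12-\frac1{2d}$. Assume the parameter range of Theorem 3.1. In the following, upper bounds hold on every finite domain and lower bounds hold on some domain of at most $n$ points.

1. The optimal error for estimating $\mathrm{opt}$ is $\tilde\Theta((\varepsilon n)^\alpha/\varepsilon)$.
2. The resolution at tolerance $s$ is $\tilde\Omega((1+\varepsilon s)^\alpha/\varepsilon)$. This is tight for $d\in\{2,3\}$.

*Proof.* Part 1 and the lower bound in part 2 follow from Lemma A.6(a), Corollary 5.3, Lemma 5.2 and Theorem 3.1.

Now let $d\le3$, $|\mu|\le n$ and $\mathrm{opt}(\mu)\le r$. Apply Lemma 5.1 to $\bar a_h=a_h/(L+\langle a_h,\mu\rangle)^\alpha$. By Chernoff's bound, except with probability $1/n$, every $h$ makes $O(L+\langle a_h,\mu\rangle)$ mistakes on the sampled records.

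Normalize one coefficient of the classifier to $\pm1$. In each of the two resulting copies of $\mathbb R^d$, the classifiers that err on a given record form a halfspace. So Lemma A.6(b) applies to the mistake sets on every subsample. It shows that $\bar A$ has hereditary discrepancy $L^{O(1)}$, and Lemma A.5 gives $\gamma_2(\bar A)\le L^{O(1)}$. In the exceptional event, $\gamma_2(\bar A)^2\le n$.

Hence some $R$ satisfies, for all $h$,
$$\|a_h\|_{R,\mu}\le L^{O(1)}\big(L+r+\Delta_h(\mu)\big)^\alpha\le L^{O(1)}(1+r)^\alpha+\Delta_h(\mu),$$
where the last step uses $\alpha\le1/2$. Apply Theorem 4.4. ∎

### 5.3 Adding a Hypothesis Can Help

**Proposition 5.5.** Let $\mathcal X$ be a projective plane of order $q$. Let $\mathcal H$ consist of the classifiers that are positive exactly on a line. Obtain $\mathcal H'$ by adding the all-negative classifier. For $r=q+1$ and $k\ge q^2+q+1$,
$$\kappa_{\mathcal H}(k,r)\ge\sqrt{q/2},\qquad\kappa_{\mathcal H'}(k,r)=O(q^{1/4}).$$

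Take $s=\lceil r/\varepsilon\rceil$, $n=\lceil3q^2/\varepsilon\rceil$ and $\varepsilon\le L^{-C}$. By Theorem 1.3, the resolution falls from $\tilde\Theta(q^{1/2}/\varepsilon)$ for $\mathcal H$ to $\tilde O(q^{1/4}/\varepsilon)$ for $\mathcal H'$.

*Proof.* For $\mathcal H$, give weight one to every negative record. All lines tie at loss $r$. The loss matrix is the square incidence matrix, whose singular values are all at least $\sqrt q$. So its $\gamma_2$ norm is at least $\sqrt q$, and we conclude as in Lemma 5.2.

For $\mathcal H'$, let $\mathrm{opt}(\mu)\le r$, and let $\mu^+$ and $\mu^-$ be the weights of the two labels. Call a line $h$ *marked* if $\Delta_h\le r$ and $\mu^+(h)\ge2\sqrt r$. We claim that the incidence matrix of the marked lines has $\gamma_2=O(r^{1/4})$. We use that a $0/1$ matrix with at most $j$ ones in every row, or in every column, has $\gamma_2\le\sqrt j$.

- Suppose $|\mu^+|\le9r$. At most $9\sqrt r$ points have $\mu^+$-weight above $\sqrt r$. Every other point lies on at most $9\sqrt r$ marked lines, since those lines are disjoint away from it. Split the columns into these two groups.
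- Suppose $|\mu^+|>9r$. A marked line misses at most $2r$ of the positive weight, so any two marked lines meet in a point carrying more than half of it. All marked lines therefore share one point and are otherwise disjoint, and $\gamma_2\le2$.

Now write $a_h(x,y)=\mathbf 1\{y=+1\}-y\,\mathbf 1\{x\in h\}$. By the claim, one feature map represents the first term with $\|\ell\|=O(1)$, and the second term of each marked line with $\|\ell\|=O(r^{1/4})$. This covers the marked lines and the all-negative classifier.

If $h$ is unmarked and $\Delta_h\le r$, comparison with the all-negative classifier gives $\mu^-(h)\le\mu^+(h)+\Delta_h$. The second term then has squared $\mu$-norm at most $4\sqrt r+\Delta_h$. If $\Delta_h>r$, then $\|a_h\|_\mu^2\le2\Delta_h$. In all cases $\|a_h\|_{R,\mu}\le O(r^{1/4})+\Delta_h$. ∎

## References

- [AJP10] A. Andoni, T. S. Jayram, M. Pătraşcu. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. SODA 2010.
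- [AKR15] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC 2015.
- [Ale90] R. Alexander. Geometric methods in the study of irregularities of distribution. Combinatorica, 1990.
- [BDGL18] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC 2018.
- [BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- [BLR13] A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. JACM, 2013.
- [BNO08] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis. CRYPTO 2008.
- [CS89] K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. Discrete Comput. Geom., 1989.
- [Ezr16] E. Ezra. A size-sensitive discrepancy bound for set systems of bounded primal shatter dimension. SIAM J. Comput., 2016.
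- [Fit26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
- [GGK+25] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809.
- [HMST22] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC 2022.
- [HPBFZ26] M. Haghifam, K. K. Patel, A. Blum, G. Fanti, J. Ziani. Should we combine our data? Algorithms and limits for privately assessing data sharing. arXiv:2611.03599.
- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- [LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT 2015.
- [LSV86] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin., 1986.
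- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [Mat95] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. Discrete Comput. Geom., 1995.
- [MMPRTV10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
- [MN12] S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. STOC 2012.
- [MNT20] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. IMRN, 2020.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [Nes98] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw., 1998.
- [Nik15] A. Nikolov. An improved private mechanism for small databases. arXiv:1505.00244.
- [NTU26] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358.
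- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- [Vit96] R. Vitale. The Wills functional and Gaussian processes. Ann. Probab., 1996.
- [Zou26] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

## A Helper Lemmas

**Lemma A.1 (Matrix Chernoff [Tro12]).** Let $X_j$ be independent $d\times d$ random matrices with $0\preceq X_j\preceq I$ and $\sum_j\mathbb EX_j\preceq I$. For $x\ge e^2$, we have $\sum_jX_j\preceq xI$ except with probability $de^{-x}$.

**Lemma A.2 (Gram–Schmidt walk [BDGL18]).** For vectors $v_1,\dots,v_k$ of norm at most one, there are random signs $\chi_i$ such that $\mathbb E\exp\langle y,\sum_i\chi_iv_i\rangle\le\exp(C\|y\|^2)$ for every $y$.

**Lemma A.3 (Wills functional [Vit96]).** Let $\varphi$ be the density of $N(0,\sigma^2I)$, let $G$ be standard Gaussian, and let $V$ be compact and convex. Then
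$$\int\sup_{x\in V}\varphi(y-x)\,dy\le\exp\Big(\sigma^{-1}\,\mathbb E\sup_{x\in V}\langle G,x\rangle\Big).$$

**Lemma A.4.** Let $y_1,\dots,y_k$ be vectors in a Euclidean space.

- (a) (Positive semidefinite Grothendieck inequality; see [Nes98].) If $\|r_i\|\le1$ for all $i$, then $\sum_{i,j}\langle y_i,y_j\rangle\langle r_i,r_j\rangle\le\frac\pi2\max_{\chi\in\{\pm1\}^k}\|\sum_i\chi_iy_i\|^2$.
- (b) (Symmetrization and contraction [LT91, Lemma 6.3 and Theorem 4.12].) If the $y_i$ are random and independent, then $\sup_{\|f\|\le1}\big|\sum_i(|\langle f,y_i\rangle|-\mathbb E|\langle f,y_i\rangle|)\big|$ has $L^2$ norm at most $4(\mathbb E\sum_i\|y_i\|^2)^{1/2}$.

**Lemma A.5 ([MNT20]).** For a real matrix $A$ with $N$ rows, $\gamma_2(A)$ and the hereditary discrepancy $\max_Y\min_{\chi\in\{\pm1\}^Y}\|A_Y\chi\|_\infty$ agree within a factor $O(\log 2N)$. Here $Y$ ranges over sets of columns.

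**Lemma A.6 (Geometric discrepancy).** Fix $d\ge2$ and let $\alpha=\frac12-\frac1{2d}$.

- (a) ([Ale90, Mat95].) The largest discrepancy of halfspaces on $k$ points of $\mathbb R^d$ is $\Theta(k^\alpha)$.
- (b) ([CS89, Ezr16].) For $d\le3$, an arrangement of $j$ halfspaces in $\mathbb R^d$ has $O(j\,i^{d-1})$ cells contained in at most $i$ of them, for every $i\ge1$. Moreover, suppose a set system on $k$ elements has $O(j\,i^{d-1})$ traces of size at most $i$ on every $j$ elements, for all $1\le i\le j$. Then it has a coloring in which each set $F$ has discrepancy at most $|F|^\alpha\,\mathrm{polylog}(2k)$.
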